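# THE VALUE OF INFORMATION AND THE COST OF AN OPTIMAL SURVEY

Claude

*Autonomous unpublished manuscript*

The expected value of perfect information (EVPI) limits what a planner could pay for a market survey without loss. We ask how much of it he will in fact spend when he is free to choose the size of the survey. We assume normal demands, quadratic recourse, normal measurement errors, and sample sizes that vary continuously at proportional cost; the set of plans is arbitrary. An optimal survey then never costs more than half of the EVPI. If there are at most four demands, or four activities, or four measured quantities, it never costs more than EVPI/e. The constant 1/e is the best possible, and it fails with five demands. With d demands, the best constant falls short of one half by an amount of exact order 1/√d. No fixed fraction less than one is valid if the recourse is linear, or if the demands are merely log-concave.

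A MANUFACTURER must choose a plan $x$ from a set $X$ before he learns an $m$-dimensional demand vector $z$. His profit is

$$\varphi(x,z)=-c(x)-g(z-Ax), \tag{1}$$

where $c(x)$ is the cost of production, $Ax$ is the output, and $g$ is the cost of recourse. The expected value of perfect information is

$$EVPI=E\max_x\varphi(x,z)-\max_xE\varphi(x,z).$$

AVRIEL AND WILLIAMS[2] treat this number as a ceiling on the expenditure for a market survey, and they estimate it for linear and convex programs. Their simplest estimate is for *quadratic recourse*,

$$g(v)=qv+v'Qv, \tag{2}$$

with $Q$ symmetric and positive semidefinite.

The ceiling is the right one for a survey offered whole at a fixed price. Usually, however, the planner decides how many observations to buy and pays for each. We ask how close to the ceiling he can then be led.

Suppose that finitely many kinds of measurement are available. One unit of kind $j$ has price $\pi_j>0$ and reports a vector $L_jz$ with a normal error of mean zero and nonsingular covariance $\Omega_j$. The errors are independent of each other and of $z$. A *survey* is a choice, made in advance, of real numbers $n_j\geq0$. For each $n_j>0$ it reports $L_jz$ with error covariance $\Omega_j/n_j$. Its cost is $S=\sum\pi_jn_j$, and its value is the *expected value of sample information*,

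$$EVSI=E\max_xE[\varphi(x,z)\mid\text{report}]-\max_xE\varphi(x,z).$$

A survey is *optimal* if it maximizes $EVSI-S$. Since the empty survey is allowed, an optimal one satisfies

$$S\leq EVSI\leq EVPI. \tag{3}$$

For normal demands and quadratic recourse we shall show that $S\leq EVPI/2$, whatever the program. The best constant depends on the number of uncertain quantities that are both measured and relevant to the plan. It equals $1/e$ when this number is one, two, three, or four. It is larger from five onward, and tends to $1/2$.

The choice of sample size was developed by RAIFFA AND SCHLAIFER,[9] who solve the problem of choosing between two plans with one normal unknown, as well as several estimation problems. For problems of these types ANTELMAN[1] proved Schlaifer's inequality on the loss from a wrong sample size. His is the closest earlier result we know, and the corollary below extends its normal case to arbitrary sets of plans. Optimal sample sizes for other particular models are studied in references 3 and 5. RADNER AND STIGLITZ[8] showed that the value of information is in general not concave in its amount; the consequences are examined for two states by KEPPO, MOSCARINI, AND SMITH,[7] and for normal beliefs by FRAZIER AND POWELL.[6] We need neither concavity nor a formula for the EVSI. We know of no earlier improvement of (3) by a constant factor that holds for every set of plans, and no earlier appearance of the threshold between four and five.

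## BOUNDS FOR THE COST OF AN OPTIMAL SURVEY

IN THIS SECTION the recourse is quadratic, and $z$ is normal with mean $\mu$ and nonsingular covariance $\Sigma$. We assume that the maxima over $X$ exist and that $0<EVPI<\infty$. Neither $X$ nor $c$ need be convex.

By (1) and (2), the profit has the form

$$\varphi(x,z)=a(x)+b(x)'z+r(z), \tag{4}$$

with $b(x)=2QAx$ and $r$ integrable. Only (4) will be used, so the results of this section apply equally to programs with normally distributed objective coefficients.

Let $x^*$ maximize $E\varphi(x,z)$, and put

$$h(v)=\max_x\{a(x)-a(x^*)+[b(x)-b(x^*)]'(\mu+v)\}.$$

Then $h$ is convex and nonnegative, and $h(0)=0$. If $M=E[z\mid\text{report}]$, we have

$$EVPI=Eh(z-\mu),\qquad EVSI=Eh(M-\mu).$$

We define the *dimension* $d$ of the survey to be the dimension of the linear span of the random variables $[b(x)-b(x^*)]'(M-\mu)$, $x\in X$. It cannot exceed the number of demands, the rank of $A$, or the number of linearly independent combinations of demands that are measured. If there are only $N$ plans, then $d\leq N-1$.

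Given a survey, let $V(\tau)$ be the EVSI when every $n_j$ is divided by $\tau$. The errors then have $\tau$ times their former covariance, and the cost is $S/\tau$. We write $Z$ for a standard normal vector.

LEMMA 1. *Consider an optimal survey of dimension $d$ and cost $S>0$. There are positive numbers $\beta_1,\dots,\beta_d$ and a convex function $k\geq0$ on $R^d$, with $k(0)=0$, such that the function*

$$U(\tau)=Ek[\rho_1(\tau)Z_1,\dots,\rho_d(\tau)Z_d],\qquad \rho_i(\tau)=(1+\beta_i\tau)^{-1/2}, \tag{5}$$

*satisfies $U(\tau)\leq V(\tau)$ for $\tau>0$, and*

$$U(0)\leq EVPI,\qquad U(1)=EVSI,\qquad U'(1)=-S. \tag{6}$$

*Proof.* Put $J=\sum n_jL_j'\Omega_j^{-1}L_j$. Let $\lambda_i$ be the positive eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$, with orthonormal eigenvectors $e_i$. For the survey divided by $\tau$, the usual normal updating formula gives

$$M-\mu=\Sigma^{1/2}\sum u_ie_i,$$

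where $u$ is normal with mean zero and precision (inverse covariance) $I+\tau D$, and $D=\operatorname{diag}(1/\lambda_i)$. The case $\tau=0$ corresponds to measurement without error, whose value is at most the EVPI.

By the definition of $d$, we may write $h(M-\mu)=k(Ku)$. Here $K$ has $d$ linearly independent rows, and $k$ is convex, nonnegative, and zero at the origin. The precision $\Lambda(\tau)$ of $Ku$ is given by

$$w'\Lambda(\tau)w=\min\{u'(I+\tau D)u:\ Ku=w\}.$$

Let $u=Tw$ be the minimizer when $\tau=1$. The map $T$ is linear and one-to-one. In the order of quadratic forms,

$$T'T+\tau T'DT\geq\Lambda(\tau),$$

with equality at $\tau=1$.

Let $U(\tau)$ be the expectation of $k$ under the centered normal law whose precision is the left-hand side. Increasing the precision cannot increase the expectation of a convex function, by Jensen's inequality. Hence $U\leq V$, $U(0)\leq EVPI$, and $U(1)=V(1)$. A linear change of coordinates makes $T'T$ the identity and $T'DT$ diagonal, which gives (5).

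Finally, optimality gives

$$U(\tau)-S/\tau\leq V(\tau)-S/\tau\leq U(1)-S.$$

The function $U$ is smooth for $\tau>0$, as one sees by differentiating the normal density. Therefore $U'(1)=-S$.

THEOREM 1. *With normal demands and quadratic recourse, every optimal survey satisfies*

$$S\leq EVPI-EVSI,\qquad\text{and hence}\qquad S\leq\tfrac12\,EVPI.$$

*Proof.* We may suppose $S>0$. The function $F(\rho)=Ek(\rho_1Z_1,\dots,\rho_dZ_d)$ is convex, and it is even in each $\rho_i$. It is therefore nondecreasing in each variable on $[0,1]^d$. Each $\rho_i(\tau)$ is convex, so $U$ is convex. By (6),

$$U(\tau)\geq EVSI-S(\tau-1). \tag{7}$$

Setting $\tau=0$ gives the first assertion. Adding $S\leq EVSI$ gives the second.

Thus the planner never spends more than the value of the information that he leaves unbought. Inequality (7) has two further consequences.

COROLLARY. *Assume the conditions of Theorem 1.*

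(a) *Let $\mathcal L(\lambda)=EVPI-V(1/\lambda)+\lambda S$ be the total loss, relative to free perfect information, when an optimal survey is multiplied by $\lambda>0$. Then Schlaifer's inequality holds:*

$$\mathcal L(\lambda)\leq\tfrac12(\lambda+1/\lambda)\,\mathcal L(1).$$

(b) *If all prices are multiplied by $\theta$, $0<\theta<1$, then every survey that is optimal at the new prices costs at least $\sqrt\theta\,S$ at those prices.*

*Proof.* Put $R=EVPI-EVSI$. From (7) and $V\geq U$ we obtain

$$\mathcal L(\lambda)\leq(R-S)+(\lambda+1/\lambda)S.$$

Since $R\geq S$ and $\mathcal L(1)=R+S$, part (a) follows.

Let $P_1$ and $P_\theta$ be the greatest net gains at the old and new prices, and let $S_\theta$ be the new cost. Dividing the old survey by $\sqrt\theta$ and using (7), we find $P_\theta\geq P_1+2S(1-\sqrt\theta)$. Exchanging the two sets of prices, we find $P_1\geq P_\theta+2S_\theta(1-1/\sqrt\theta)$. Addition gives (b).

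We now improve the constant. In four or fewer dimensions the logarithm of $U$ is convex. To prove this we shrink the normal distribution to a point, reducing at each moment only the variances that are largest. This is the reverse water-filling path of rate-distortion theory.[4]

THEOREM 2. *With normal demands and quadratic recourse, every nonempty optimal survey of dimension at most four satisfies*

$$S\leq EVSI\,\log(EVPI/EVSI)\leq EVPI/e.$$

*Proof.* Put $p_i=1/\beta_i$. After rescaling the coordinates in (5), $U(\tau)$ is the expectation of $k$ when the coordinates are independent centered normal variables with variances $1/(p_i+\tau)$.

Suppose first that $k$ is any smooth convex function with bounded second derivatives $k_{ij}$. For $t\geq0$, put $P_i(t)=\max(p_i,t)$, and let $Y_t$ have independent centered normal coordinates with variances $1/[P_i(t)+\tau]$. Then $Ek(Y_0)=U(\tau)$, and $Ek(Y_t)\to k(0)$ as $t\to\infty$. By the heat equation, except when $t$ is one of the $p_i$,

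$$\frac{d}{dt}Ek(Y_t)=-\frac1{2(t+\tau)^2}\sum_{i:\,p_i<t}Ek_{ii}(Y_t).$$

Integration gives

$$U(\tau)-k(0)=\frac12\int_0^\infty\!\!\int_{R^d}\Big[\sum_{i:\,p_i<t}k_{ii}(v)\Big]\,w(t,v,\tau)\,dv\,dt, \tag{8}$$

where

$$w=\frac{1}{(t+\tau)^2}\prod_{i=1}^d\Big[\frac{P_i(t)+\tau}{2\pi}\Big]^{1/2}\exp\{-\tfrac12[P_i(t)+\tau]v_i^2\}.$$

The sum in (8) is nonnegative and does not depend on $\tau$. Since $P_i(t)\geq t$,

$$\frac{\partial^2\log w}{\partial\tau^2}=\frac2{(t+\tau)^2}-\frac12\sum_{i=1}^d\frac1{[P_i(t)+\tau]^2}\geq\frac{4-d}{2(t+\tau)^2}\geq0.$$

An integral of log-convex functions with nonnegative weights is log-convex, by Hölder's inequality. Hence $U-k(0)$ is log-convex on $[0,\infty)$, the zero function being counted as such.

The function $k$ of Lemma 1 is an increasing limit of maxima of finitely many affine functions. Each such maximum is a uniform limit of its mollifications, which are convex and have bounded second derivatives. Log-convexity is preserved under pointwise limits, so the $U$ of Lemma 1 is log-convex. Taking the tangent to $\log U$ at $\tau=1$, we obtain

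$$EVPI\geq U(0)\geq EVSI\,\exp(S/EVSI).$$

This is the first inequality. The second follows from $y\log(1/y)\leq1/e$.

In higher dimensions we treat separately the coordinates that the survey measures very accurately and those that it does not.

THEOREM 3. *With normal demands and quadratic recourse, every optimal survey of dimension $d\geq1$ satisfies*

$$S\leq\Big(\frac12-\frac1{100\sqrt d}\Big)EVPI.$$

*Proof.* Take $EVPI=1$ and $S>0$. Let $F$ be as in Theorem 1, write $\rho_i=\rho_i(1)$, and let $F_i\geq0$ be the partial derivatives of $F$ at this point. By (6),

$$S=\sum S_i,\qquad S_i=\tfrac12F_i\,\rho_i(1-\rho_i^2).$$

Convexity of $F$ gives

$$U(0)-U(1)\geq\sum F_i(1-\rho_i)=\sum\frac{2S_i}{\rho_i(1+\rho_i)}\geq\sum S_i\sqrt{1+\beta_i}.$$

Put $\epsilon=1/(2\sqrt d)$, $I=\{i:\beta_i\leq\epsilon\}$, and $S_I=\sum_{i\in I}S_i$. Since $\epsilon\leq\frac12$, we have $\sqrt{1+\epsilon}\geq1+0.44\epsilon$. Using $U(0)\leq1$ and $U(1)\geq S$, we obtain

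$$1\geq2S+0.44\,\epsilon\,(S-S_I). \tag{9}$$

To bound $S_I$, let $W(\tau)$ be the value of $F$ with arguments $\rho_i(\tau)$ for $i\in I$ and $\rho_i(1)$ otherwise. Then $W\leq1$, $W(1)>0$, and $W'(1)=-S_I$. Writing out the normal density shows that $W(\tau)\prod_{i\in I}(1+\beta_i\tau)^{-1/2}$ is an integral of exponentials in $\tau$ with nonnegative weights. It is therefore log-convex, and

$$(\log W)''\geq-\tfrac12\sum_{i\in I}\beta_i^2\geq-\tfrac18.$$

By Taylor's formula,

$$1\geq W(0)\geq W(1)\exp\Big[\frac{S_I}{W(1)}-\frac1{16}\Big]\geq e^{15/16}S_I,$$

so that $S_I<0.392$. With $\eta=\frac12-S$, inequality (9) now gives $2\eta\geq0.44\epsilon(0.108-\eta)$. Hence $\eta\geq0.0475\epsilon/2.22>\epsilon/50$, as required.

## APPLICATION TO LINEAR AND CONVEX PROGRAMS

### Linear Programs That Approach the Bounds

Let $c_d$ be the supremum of $S/EVPI$ over optimal surveys for linear programs with quadratic recourse and at most $d$ normal demands. We first show how to construct such programs from functions of the form (5).

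LEMMA 2. *Let $v=U/U(0)$, where $U$ has the form* (5) *with $k$ convex, $k\geq0$, $k(0)=0$, and $0<U(0)<\infty$; or let $v$ be a uniform limit of such functions with the same $d$. If $\tau v(\tau)$ attains a positive maximum over $(0,\infty)$ at $\tau^*$, then $c_d\geq v(\tau^*)$.*

*Proof.* Let $z$ be standard normal in $R^d$. Let there be one kind of measurement, a unit of which reports every $z_i$ with an independent error of variance $\beta_i$. With $n=1/\tau$ units, $M$ has the distribution of the vector in (5).

Approximate $k$ from below by an increasing sequence of functions $k_N(z)=\max_{j\leq N}(u_j'z-a_j)$, one of the affine functions being zero. The corresponding functions (5) converge to $U$ uniformly on $[0,\infty]$, by Dini's theorem.

Now take the linear program with columns $\epsilon u_j$, costs $2\epsilon a_j$, constraints $x\geq0$ and $\sum x_j=1$, and recourse $|z-Ax|^2$. Its greatest profit at demand $z$ is

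$$2\epsilon k_N(z)-|z|^2+O(\epsilon^2),$$

uniformly in $z$. Thus $v$ is a uniform limit of the ratios $EVSI/EVPI$ of linear programs.

Measure money in units of the EVPI. Put $n^*=1/\tau^*$ and $v^*=v(\tau^*)$, so that $v(1/n)\leq nv^*/n^*$ for every $n$. For $0<\eta<1$, set the price at $(1-\eta)v^*/n^*$. Computed from $v$, the net gain is $\eta v^*$ at $n^*$, and at most $\eta(1-\eta)v^*$ for $n\leq(1-\eta)n^*$.

In a sufficiently close linear program, therefore, every optimal survey has $n>(1-\eta)n^*$ and costs at least $(1-\eta)^2v^*$. An optimal survey exists because the EVSI is continuous and bounded. Let $\eta\to0$.

THEOREM 4. *We have $c_1=c_2=c_3=c_4=1/e<c_5$. There is an absolute constant $C$ such that, for every $d$,*

$$\frac12-\frac{C}{\sqrt d}\leq c_d\leq\frac12-\frac1{100\sqrt d}.$$

*Proof.* The upper bounds are Theorems 2 and 3. We give three constructions for the lower bounds, writing $y_+=\max(y,0)$.

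*One demand.* Take $k(y)=(y-a)_+$ and $\beta=2/a^2$. Then $U(\tau)=\rho E(Z-a/\rho)_+$, and $(a/\rho)^2=a^2+2\tau$. Since

$$E(Z-a)_+\sim(2\pi)^{-1/2}a^{-2}e^{-a^2/2}\qquad(a\to\infty), \tag{10}$$

the ratio $U(\tau)/U(0)$ tends to $e^{-\tau}$. The functions are monotone and the limit is continuous on $[0,\infty]$, so the convergence is uniform. Lemma 2, with $\tau^*=1$, gives $c_1\geq1/e$.

*Five demands.* Take $k(y)=(|y|-a)_+$ on $R^5$, with all $\beta_i=1$. Writing $s=1+\tau$, we have

$$U(\tau)=\text{const}\cdot s^{5/2}\int_a^\infty(r-a)r^4e^{-sr^2/2}\,dr.$$

Substitute $w=s(r^2-a^2)/2$ after differentiating twice. The result is

$$(\log U)''=s^{-2}(\operatorname{var}w-\tfrac52),$$

where $w>0$ has density proportional to

$$(\sqrt{1+\theta w}-1)(1+\theta w)^{3/2}e^{-w},\qquad\theta=2/(sa^2)\leq2/a^2.$$

As $\theta\to0$, the normalized density tends to $we^{-w}$, and the variance tends to 2 by dominated convergence. For a fixed large $a$, therefore, $\log U$ is strictly concave on $[0,\infty)$.

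The function $\tau U(\tau)$ tends to zero at both ends, so it has a maximizer $\tau^*$, at which $(\log U)'=-1/\tau^*$. Strict concavity gives $\log U(0)<\log U(\tau^*)+1$. By Lemma 2, $c_5>1/e$.

*Many demands.* We make $U$ nearly linear on an interval containing $[0,\tau^*]$. The function $k$ is the maximum of zero and several terms that decrease at almost the same rate in $\tau$. Each term fluctuates less than its predecessor, and takes over on the rare occasions when that one falls short.

Fix $\kappa=10^{-3}$ and an integer $l\geq1$. For $j=1,\dots,l$, take a block $y^{(j)}$ of $d_j$ coordinates with a common parameter $\beta_j$, where

$$d_j=8\kappa^{-4}2^{10l-j},\qquad\beta_j=\kappa2^{4j-5l}\leq\kappa2^{-j},\qquad\alpha_j=\tfrac32+2^{-j}.$$

Let

$$k(y)=\Big[\max_j\Big\{\alpha_j+\frac2{\beta_j}\Big(\frac{|y^{(j)}|}{\sqrt{d_j}}-1\Big)\Big\}\Big]_+.$$

This function is convex and vanishes at the origin.

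Put $R_j=|Z^{(j)}|/\sqrt{d_j}$ and $\xi_j=2(R_j-1)/\beta_j$. Since $E(R_j-1)^2\leq E(R_j^2-1)^2=2/d_j$, we have

$$E\xi_j^2\leq\kappa^22^{-7j}. \tag{11}$$

Now $U(\tau)=E(\max_jH_j)_+$, where

$$H_j=\alpha_j+\rho_j\xi_j-\omega_j,\qquad\omega_j=2(1-\rho_j)/\beta_j,\qquad\rho_j=\rho_j(\tau).$$

The function $\omega_j$ increases with $\tau$ and satisfies

$$\tau-\tfrac34\beta_j\tau^2\leq\omega_j\leq\tau,\qquad\omega_j\geq\tau\rho_j^2. \tag{12}$$

We first locate the maximum of $\tau U(\tau)$. For $\tau\leq4$, relations (11) and (12) give

$$|U(\tau)-(2-\tau)_+|\leq E\max_j|\xi_j|+6\kappa\leq7\kappa.$$

For $\tau\geq4$ we have $\omega_j\geq3$. Using $(y-b)_+\leq y^2/(4b)$ for $b>0$, we get

$$(H_j)_+\leq(\rho_j\xi_j-\omega_j/3)_+\leq\xi_j^2/\tau,$$

and hence $\tau U(\tau)\leq\kappa^2$. Thus $\tau U(\tau)$ is everywhere within $28\kappa$ of $\tau(2-\tau)_+$. The latter equals 1 at $\tau=1$ and is at most $15/16$ for $\tau\geq5/4$. It follows that $\tau U(\tau)$ has a maximizer $\tau^*$ in $(0,5/4)$.

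Next we estimate $U'$ on this interval. All implied constants are absolute. Let $\mathcal E_j$ be the event that $H_j$ is positive and is the largest of the terms; ties have probability zero. For $j\geq2$, the inequality $H_j\geq H_{j-1}$ and (12) imply $|\xi_j|+|\xi_{j-1}|\geq2^{-j-1}$. By (11) and the inequalities of Chebyshev and Schwarz, for every $j$,

$$\Pr(\mathcal E_j)=O(2^{-5j}),\qquad E[|\xi_j|;\mathcal E_j]=O(2^{-6j}).$$

If no term is positive, then $|\xi_l|\geq\frac14$, which has probability $O(2^{-7l})$. Moreover,

$$-dH_j/d\tau=R_j\rho_j^3,\qquad|R_j\rho_j^3-1|\leq\beta_j(|\xi_j|+2).$$

These derivatives are dominated by the integrable variable $\max_jR_j$, so we may differentiate under the expectation. We obtain

$$|U'(\tau)+1|\leq O(2^{-7l})+\sum_j\beta_j\,O(2^{-5j})=O(2^{-5l}).$$

Consequently $U(\tau^*)=-\tau^*U'(\tau^*)$ and $U(0)-U(\tau^*)$ are both equal to $\tau^*[1+O(2^{-5l})]$. Hence

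$$U(\tau^*)/U(0)\geq\tfrac12-O(2^{-5l}).$$

The number of demands is less than $8\kappa^{-4}2^{10l}$. Given a large $d$, take the greatest $l$ for which this quantity is at most $d$, and apply Lemma 2. Increasing $C$ takes care of the remaining values of $d$.

### Estimates That Require No Optimization

The estimates of Avriel and Williams take a particularly simple form at the mean demand, namely

$$B_0=Eg(z-\mu).$$

For quadratic recourse, $B_0=\operatorname{tr}Q\Sigma$; this is their formula (17). For *linear recourse*,

$$g(v)=\sum_i\max(\gamma_iv_i,\delta_iv_i),\qquad\gamma_i\geq\delta_i,$$

their formula (15) gives $B_0=\sum(\gamma_i-\delta_i)\sigma_i/\sqrt{2\pi}$ when $z_i$ is normal with standard deviation $\sigma_i$. Their use of Jensen's inequality can be applied to the last increment of a survey, and it then bounds the cost directly.

THEOREM 5. *Let $X$ and $c$ be convex, let the demands be normal with nonsingular covariance, and let the maxima and expectations involved exist. An optimal survey costs at most $B_0/4$ if the recourse is quadratic, and at most $B_0/\sqrt{27}$ if it is linear.*

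*Proof.* Let $M_\tau$ be the conditional mean for the survey divided by $\tau$. It is independent of $z-M_\tau$. Put

$$G_\tau(v)=Eg(v+z-M_\tau),\qquad B(\tau)=G_\tau(0),\qquad\psi_\tau(w)=\min_x\{c(x)+G_\tau(w-Ax)\}.$$

Let $\tau>1$. Then $G_\tau-G_1\leq B(\tau)-B(1)$. For quadratic recourse the difference is constant. For linear recourse the inequality holds because the derivative of $E(v+sZ)_+$ with respect to $s$ is greatest at $v=0$.

The function $\psi_1$ is convex, and $M_1$ is distributed as $M_\tau$ plus an independent centered normal vector. By optimality and Jensen's inequality,

$$S(1-1/\tau)\leq E\psi_\tau(M_\tau)-E\psi_1(M_1)\leq E[\psi_\tau(M_\tau)-\psi_1(M_\tau)]\leq B(\tau)-B(1).$$

Hence $S\leq B'(1)$.

Consider a linear combination of demands with variance $\sigma^2$. Its conditional variance $s^2(\tau)$ is $\sigma^2$ times a fixed weighted average of numbers $\theta_j=\tau/(\tau+\lambda_j)$, with $\lambda_j\geq0$. At $\tau=1$ we have $\theta_j'=\theta_j(1-\theta_j)$. By concavity,

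$$(s^2)'\leq s^2(1-s^2/\sigma^2).$$

It follows that $(s^2)'\leq\sigma^2/4$ and $s'\leq\sigma/\sqrt{27}$.

For quadratic recourse, $B(\tau)$ is the sum of the conditional variances of the components of $Q^{1/2}z$. For linear recourse, $B(\tau)=\sum(\gamma_i-\delta_i)s_i(\tau)/\sqrt{2\pi}$. Summation proves both assertions.

### Linear Recourse and Other Distributions

For linear recourse, Theorem 5 compares the cost with $B_0$ and not with the EVPI itself. We now show that this distinction is necessary, and also that normality cannot be weakened to log-concavity in Theorem 1.

THEOREM 6. *The supremum of $S/EVPI$ over optimal surveys is* 1 *in each of the following classes:*

(a) *linear programs with linear recourse and one normal demand;*

(b) *linear programs with quadratic recourse and any number of independent demands with log-concave densities.*

*Proof.* It suffices to find programs in which $EVSI/EVPI$, as a function of the sample size $n$, tends to 0 for $n<n_0$ and to 1 for $n>n_0$. Indeed, take $EVPI=1$ and the price $(1-\eta)/n_0$. The net gain at $(1+\eta)n_0$ tends to $\eta^2$, while the greatest net gain for $n\leq(1-\eta)n_0$ tends to zero. Eventually, then, every optimal survey costs at least $(1-\eta)^2$.

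(a) Let $z$ be standard normal and $g(v)=v_+$. Let production be free up to a level $a$, and cost $\epsilon=\Pr\{Z>a/2\}$ per unit beyond it. Without information it is optimal to produce $a$, and $EVPI=(1-\epsilon)E(z-a)_+$.

Let one observation have error variance 1. The conditional variance is then $s^2=1/(1+n)$, and extra production is profitable only when $M>a(1-s/2)$. Let $a\to\infty$. Under the joint distribution weighted by $(z-a)_+$, we have $z-a\to0$ and $M/a\to1-s^2$ in probability.

If $n<3$, then $1-s^2<1-s/2$, so that

$$EVSI\leq E[(z-a)_+;\,M>a(1-s/2)]=o(EVPI).$$

If $n>3$, choose $0<\theta<1-s^2$ with $\theta^2/(1-s^2)>3/4$, and produce one extra unit whenever $M>\theta a$. The expected saving in recourse is $[1-o(1)]E(z-a)_+$. The expected production cost is at most

$$\exp\{-\tfrac12a^2[\tfrac14+\theta^2/(1-s^2)]\},$$

which is $o(EVPI)$ by (10). Thus $n_0=3$.

(b) Take $N$ independent demands with density proportional to $e^{-bt}$ on $[0,1]$. By the construction in Lemma 2, a linear program approximates as closely as we please the problem of choosing one index $i$ and receiving $z_i$. Let one unit of survey report every demand with an independent error of variance $2b^{-2}\log N$.

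With $n$ units the error variance is $\nu=2\log N/(nb^2)$. Given its report $Y_i$, the demand $z_i$ has density proportional to

$$\exp\{(Y_i/\nu-b)t-t^2/(2\nu)\},\qquad0\leq t\leq1,$$

whose mean increases with $Y_i$. As $N\to\infty$, we have $\nu\to\infty$ and $\max_iY_i/\nu\to b\sqrt n$ in probability. Also $E\max_iz_i\to1$.

Let $f(\theta)$ be the mean of the density proportional to $e^{\theta t}$ on $[0,1]$. Then

$$\frac{EVSI}{EVPI}\to\frac{f[b(\sqrt n-1)]-f(-b)}{1-f(-b)}.$$

As $b\to\infty$, this tends to 0 for $n<1$ and to 1 for $n>1$. Choosing first $b$ and then $N$ large completes the proof.

*Example.* We use the plant of the example in reference 2, with a different market. The cost is $x_1$, subject to $x_1+x_2=100$ and $x\geq0$, and the output is $x_1$. Let the demand be normal with mean 120 and standard deviation 10, and let $g(v)=v+10v^2$. The plant runs at capacity unless the forecast falls below 100. Neglecting the chance of a negative forecast, we find

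$$EVPI=1000\,E(Z-2)_+^2=5.77.$$

By Theorem 2, a budget of $5.77/e=2.12$ is enough for an optimal survey. The manufacturer can fix this budget before he learns either the price or the accuracy of an observation.

Suppose he then learns that an observation has standard error 10 and costs 0.507. With $\rho^2=n/(n+1)$,

$$EVSI=1000\,\rho^2E(Z-2/\rho)_+^2.$$

The net gain is greatest at $n=4.0$. This survey is worth 2.25 and costs 2.03, which is within five per cent of the bound.
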